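\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Convex Liftings that Solve Discrete Equations over Networks Have Linear, Nearly Quadratic, or Exponential Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can solve a system of Boolean equations in $m$ variables by lifting each local equation to a convex set and running projection consensus. The known lifting has dimension about $2^m$. In this paper, we study the least dimension of such a lifting for every class of equations generated by finitely many relations over a finite domain. The convex sets are arbitrary, and local computation is unrestricted. We prove that only three nontrivial behaviors occur. The dimension is $\Theta(m)$ if the class has symmetric polymorphisms of all arities. It lies between $\Omega(m^2/\log^2m)$ and $O(m^2)$ for every other class of bounded width. It is $2^{\Theta(m)}$ for all remaining classes. Consequently, the lifting by first moments works whenever any lifting of dimension $o(m^2/\log^2 m)$ does, and the lifting by second moments works whenever any lifting of subexponential dimension does. The main step is a rank bound for partially specified sign patterns on a grid. For Boolean equations, we further show that dimension $2^m$ is optimal up to a constant factor exactly for the classes on the NP-complete side of Schaefer's dichotomy.
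\end{abstract}

\section{Introduction}

Convex feasibility problems are well suited to networks. If every node holds a closed convex set and the sets intersect, then averaging with neighbors and projecting locally leads all nodes to a common point \cite{nop}. The nodes need no identities, and the dimension of their states does not grow with the network.

Qi, Li, Jing, Wang, Proutiere, and Shi \cite{qi} set out to carry this framework over to discrete problems. They lift a Boolean equation in $m$ variables to a linear equation in $\R^{2^m}$, using the matrix representation behind the semi-tensor product \cite{cheng}. They point out that the resulting dimension is a serious cost for both communication and computation. We ask how much of this cost is inherent. Which discrete equations can be turned into convex sets of small dimension, and how small can the dimension be?

\subsection{Convex Liftings of Equations over a Network}

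Let $A$ be a finite set and let $\Gamma$ be a \emph{language}, that is, a finite set of nonempty relations on $A$. A \emph{$\Gamma$-equation} in $x=(x_1,\dots,x_m)\in A^m$ is a formula $\exists y\,\varphi(x,y)$, where $\varphi$ is a conjunction of equalities between variables and of relations from $\Gamma$ applied to variables. The auxiliary variables $y$ are local to the equation. Let $\mathcal F_m(\Gamma)$ be the family of solution sets $S\subseteq A^m$ of $\Gamma$-equations. For $A=\{0,1\}$, suitable choices of $\Gamma$ give all Horn formulas, all 2-CNF formulas, all systems of parity equations, or all Boolean equations.

Each node $i$ of a connected undirected graph on $\{1,\dots,n\}$ holds one $\Gamma$-equation, with solution set $S_i$. The nodes seek a point of $S_1\cap\dots\cap S_n$.

\begin{definition}[Convex Lifting]\label{def:lift}
A convex lifting of dimension $d$ assigns a convex set $K(S)\subseteq\R^d$ to every $S\in\mathcal F_m(\Gamma)$ so that, for all $n\geq1$ and all $S_1,\dots,S_n\in\mathcal F_m(\Gamma)$,
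\begin{equation}\label{eq:lift}
\bigcap_{i=1}^n S_i\neq\emptyset\quad\Longleftrightarrow\quad\bigcap_{i=1}^n K(S_i)\neq\emptyset .
\end{equation}
The least such $d$ is denoted by $d_\Gamma(m)$.
\end{definition}

The affine subspaces of \cite{qi}, intersected with the probability simplex, form a convex lifting of dimension $2^m-1$. In general, $d_\Gamma(m)\leq|A|^m-1$: place the assignments at the vertices of a simplex and let $K(S)$ be the face spanned by $S$.

We call $\Gamma$ \emph{trivial} if there is $a\in A$ such that every relation of $\Gamma$ contains $(a,\dots,a)$. In that case every system is satisfiable and $d_\Gamma(m)=0$.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, places every nontrivial language in one of three classes. The algebraic terms are recalled in Section~\ref{sec:pre}.
\begin{itemize}
\item[(i)] If $\Gamma$ has symmetric polymorphisms of all arities, then $d_\Gamma(m)=\Theta(m)$.
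\item[(ii)] If $\Gamma$ is not of type (i) but has bounded width, then $d_\Gamma(m)$ is $\Omega(m^2/\log^2m)$ and $O(m^2)$.
\item[(iii)] If $\Gamma$ does not have bounded width, then $d_\Gamma(m)=2^{\Theta(m)}$.
\end{itemize}
The lower bounds use no complexity assumption. They hold for convex sets of any shape, described with any precision. The hardest of them is the one in (ii), which shows that no language has an intermediate growth rate such as $m\log m$ or $m^{3/2}$. It rests on a new rank bound, Theorem~\ref{thm:grid}.

For Boolean equations, Theorem~\ref{thm:bool} splits the third class further. Parity equations need exponential dimension, but $O(1.92^m)$ suffices. Every other language in this class needs at least $2^{m-1}-1$ dimensions. For unrestricted Boolean equations the answer is exactly $2^m-1$, so the lifting obtained from \cite{qi} cannot be improved there.

\subsection{Related Work}

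Projection consensus for convex sets was analyzed in \cite{nop}, and network linear equations were studied in \cite{mou,shi}. The question considered here arises from \cite{qi}. That paper also studies privacy, about which we make no claims.

In discrete geometry, \eqref{eq:lift} says that the set system $\mathcal F_m(\Gamma)$ is representable by convex sets in $\R^d$; see \cite{wegner} and the survey \cite{survey}. Lower bounds there come from Helly-type theorems, from topology \cite{mt}, and from selection lemmas. The closest result is Tancer's theorem \cite{tancer} that no fixed dimension suffices for all finite projective planes. Our Lemma~\ref{lem:normal} is a device that he also uses. We are not aware of an earlier study of this dimension for constraint languages.

The boundaries between our classes are familiar in constraint satisfaction. Symmetric polymorphisms characterize the power of the basic linear programming relaxation \cite{kun}. Bounded width \cite{fv,bk14,barto} characterizes robust solvability, which is achieved by semidefinite programming \cite{bk16}. Our upper bounds in (i) and (ii) are short consequences of the arguments and results of \cite{kun} and \cite{barto}, respectively. What is new is that no other convex lifting does substantially better. Lower bounds for extended formulations \cite{clrs,lrs,tz} do not give this. They bound the number of inequalities or the order of a matrix inequality, and a convex set of small dimension can be arbitrarily complicated in both respects.

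The exponential lower bound adapts Forster's argument for sign-rank \cite{forster} to linear equations modulo a prime. In (ii), we use the action of the symmetric group on polymorphisms, as do Carvalho and Krokhin \cite{ck}. It produces a sign pattern in which, in general, most entries are unspecified. We treat this pattern by matrix scaling, hypercontractivity, and a two-stage argument with leverage scores.

\subsection{Paper Organization}

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} gives the solver associated with a lifting, the classification, and the rank bound behind it. Section~\ref{sec:bool} treats Boolean equations, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Polymorphisms and Bounded Width}

An operation $f:A^r\to A$ \emph{preserves} a relation $R$ if applying $f$ coordinatewise to any $r$ tuples of $R$ gives a tuple of $R$. It is a \emph{polymorphism} of $\Gamma$ if it preserves all relations of $\Gamma$. It is \emph{symmetric} if its value does not depend on the order of its arguments. A language is trivial exactly when it has a constant polymorphism.

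A language has \emph{bounded width} if the satisfiability of conjunctions of its relations is decided by propagating constraints on a bounded number of variables at a time \cite{fv}. We use this notion through (F2) and (F3) below. The following facts are known; see also \cite[Section~3]{bk16} and \cite{bkw}.

\begin{itemize}
\item[(F1)] A nonempty set $S\subseteq A^m$ belongs to $\mathcal F_m(\Gamma)$ if and only if every polymorphism of $\Gamma$ preserves it \cite{geiger,bkkr}.

\item[(F2)] Let $\Gamma$ have bounded width. If nonempty sets $R_1,\dots,R_n\in\mathcal F_m(\Gamma)$ have the same projection onto every set of at most two coordinates, then they have a common point. Indeed, $\Gamma\cup\{R_1,\dots,R_n\}$ still has bounded width, the $R_i$ form a $(2,3)$-minimal instance, and bounded width implies relational width $(2,3)$ \cite{barto}.

\item[(F3)] If $\Gamma$ does not have bounded width, then it pp-constructs linear equations over $\F_p$ for some prime $p$ \cite{bk14,bkw}. In particular, there are an integer $k$ and a translation with the following property. It replaces each variable over $\F_p$ by $k$ variables over $A$, and each linear equation in at most three variables by a $\Gamma$-equation in the corresponding variables. A system of such linear equations is solvable if and only if its translation is.
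\end{itemize}

\subsection{Normal Form and Separation}

\begin{lemma}\label{lem:normal}
If a convex lifting $K$ of dimension $d$ exists, then there is a map $\phi:A^m\to\R^d$ such that $S\mapsto\conv\phi(S)$ is a convex lifting.
\end{lemma}
\begin{proof}
The finitely many sets $S\in\mathcal F_m(\Gamma)$ that contain $x$ have a common point. We may therefore choose $\phi(x)\in\bigcap_{S\ni x}K(S)$. The forward implication in \eqref{eq:lift} is then immediate. The reverse one follows from $\conv\phi(S)\subseteq K(S)$.
\end{proof}

\begin{lemma}\label{lem:sep}
If nonempty polytopes $P_1,\dots,P_k\subseteq\R^d$ have no common point, then there are affine functions $g_1,\dots,g_k$ with $\sum_ig_i=0$ and $g_i>0$ on $P_i$.
\end{lemma}
\begin{proof}
Strictly separate $P_1\times\dots\times P_k$ from the diagonal of $(\R^d)^k$. This gives linear functions $\ell_i$ with $\sum_i\ell_i=0$ and $\sum_i\mu_i>0$, where $\mu_i=\min_{P_i}\ell_i$. Take $g_i=\ell_i-\mu_i+\frac1k\sum_j\mu_j$.
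\end{proof}

\subsection{Scaling, Hypercontractivity, and Leverage}

We quote three theorems.

\begin{itemize}
\item[(T1)] The rows and columns of a matrix with positive entries can be multiplied by positive numbers so that every row and every column has average $1$ \cite{sinkhorn}.

\item[(T2)] Let $F$ be a real function on $[r]^k$ with the uniform measure, where $[r]=\{1,\dots,r\}$. Let $F=\sum_{T\subseteq[k]}F_T$ be its orthogonal (Efron--Stein) decomposition. For $q>2$,
\[
\sum_T(rq)^{-|T|}\|F_T\|_2^2\leq\|F\|_{q/(q-1)}^2 .
\]
This is a case of the General Hypercontractivity Theorem \cite[Chapter~10]{odonnell}.

\item[(T3)] Let $v_1,\dots,v_N\in\R^D$, with $N\geq D$, and suppose any $D$ of them are linearly independent. Then there is an invertible matrix $B$ such that the unit vectors $\hat v_z=Bv_z/\|Bv_z\|$ satisfy $\frac1N\sum_z\hat v_z\hat v_z^\top=\frac1D\mathbf I$ \cite{forster}.
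\end{itemize}

We also need a standard fact about leverage scores.

\begin{lemma}\label{lem:lev}
Let $(z_f)_{f\in G}$ be a finite family in $\R^D$ whose span has dimension at most $h$. Let $Q$ be the orthogonal projector of $\R^G$ onto $\{(\ip{z_f}{y})_{f\in G}:y\in\R^D\}$. Then $\tr Q\leq h$. If $Q(e,e)\leq1/2$, then
\[
z_e=\sum_{f\neq e}\lambda(f)z_f,\qquad\text{where}\quad\lambda(f)=\frac{Q(e,f)}{1-Q(e,e)}\quad\text{and}\quad\|\lambda\|^2\leq2Q(e,e).
\]
\end{lemma}
\begin{proof}
The trace of $Q$ equals its rank. Since $Q$ fixes the matrix with rows $z_f$, we have $z_e=\sum_fQ(e,f)z_f$. Finally, $\sum_fQ(e,f)^2=Q(e,e)$ gives $\|\lambda\|^2=Q(e,e)/(1-Q(e,e))$.
\end{proof}

\section{Distributed Solvers of Least Dimension}\label{sec:main}

\subsection{The Algorithm with a Convex Lifting}

Fix a lifting $K(S)=\conv\phi(S)$. For $c\in K(A^m)$, the sets $S$ with $c\in K(S)$ have a common point by \eqref{eq:lift}. Choose one and call it ${\sf Decode}(c)$. Let $\mathrm N_i$ be the set of neighbors of node $i$, and let $0<\epsilon<1/n$.

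\begin{algorithm}[ht]
\caption{{\sf LiftedEquationSolver}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Node $i$ holds $S_i\in\mathcal F_m(\Gamma)$, and $\bigcap_iS_i\neq\emptyset$.
\STATE Node $i$ forms the projector $\mathcal P_i$ onto $K(S_i)$ and picks $c_i(0)\in K(S_i)$.
\STATE The nodes iterate $c_i(t+1)=\mathcal P_i\big(c_i(t)+\epsilon\sum_{j\in\mathrm N_i}(c_j(t)-c_i(t))\big)$.
\RETURN ${\sf Decode}(\lim_t c_i(t))$ at node $i$.
\end{algorithmic}
\end{algorithm}

By \cite{nop}, all states converge to one point of $\bigcap_iK(S_i)$. Hence all nodes return the same solution. Like the first solver in \cite{qi}, Algorithm~\ref{alg} uses the exact limit.

Conversely, consider any scheme that assigns convex sets to equations so that, for every satisfiable system, the sets intersect and a fixed decoder maps each common point to a solution. Applied to a single equation, this requirement says that $K(S)$ is decoded into $S$ whenever $S\neq\emptyset$. With $K(\emptyset)=\emptyset$, condition \eqref{eq:lift} follows. Thus $d_\Gamma(m)$ is the least state dimension of a solver of this kind, even if it is run only on satisfiable systems.

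\subsection{The Three Possible Dimensions}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a nontrivial language on $A$. There is $c=c(\Gamma)>0$ such that the following hold for all sufficiently large $m$.
\begin{itemize}
\item[(i)] If $\Gamma$ has symmetric polymorphisms of all arities, then
\[
cm\leq d_\Gamma(m)\leq(|A|-1)m.
\]
\item[(ii)] If $\Gamma$ has bounded width and lacks a symmetric polymorphism of some arity, then
\[
c\,\frac{m^2}{\log^2m}\leq d_\Gamma(m)\leq|A|^2m^2.
\]
\item[(iii)] If $\Gamma$ does not have bounded width, then
\[
2^{cm}\leq d_\Gamma(m)\leq|A|^m-1.
\]
\end{itemize}
\end{theorem}

The upper bounds in (i) and (ii) are given by the first and second moments,
\begin{equation}\label{eq:moments}
\phi_1(x)=\big(\1[x_j=a]\big)_{j,\ a\neq a_0},\qquad
\phi_2(x)=\big(\1[x_j=a,\ x_k=b]\big)_{j,k,a,b},
\end{equation}
where $a_0\in A$ is fixed. The proof is in Appendix A.

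\medskip
\noindent{\bf Example 1.} Let three nodes hold the Horn formulas $x_1$, $x_1\to x_2$, and $\neg(x_2\wedge x_3)$. The lifting $\phi_1(x)=x$ turns them into the subsets $\{c_1=1\}$, $\{c_1\leq c_2\}$, and $\{c_2+c_3\leq1\}$ of $[0,1]^3$. These meet in the solution $(1,1,0)$. For any Horn system, a common point $c$ can be decoded by setting $x_j=1$ exactly when $c_j=1$.

\medskip
\noindent{\bf Example 2.} The 2-CNF formulas $x_1=x_2$ and $x_1\neq x_2$ have no common solution. Their convex hulls, however, are the two diagonals of a square. The extra coordinate $x_1x_2$ separates them. One might hope that a few well chosen coordinates could separate the diagonals for all pairs of variables at once. The proof of (ii) shows that $\Omega(m^2/\log^2m)$ coordinates are needed.

\begin{remark}
Suppose \eqref{eq:lift} is required only for systems of at most $n$ equations. If $d<n$, then Helly's theorem still provides the points $\phi(x)$ in Lemma~\ref{lem:normal}. The proof of Theorem~\ref{thm:main} uses only unsatisfiable systems with a bounded number $n_0(\Gamma)$ of equations. So for $n\geq n_0(\Gamma)$, the dimension is at least the minimum of $n$ and the stated lower bound. The dependence on $n$ is unavoidable, because a simplicial complex of dimension $n-1$ is always the nerve of convex sets in $\R^{2n-1}$ \cite{survey}.
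\end{remark}

\subsection{The Rank Bounds}

The lower bound in (ii) comes from the following structure.

\begin{definition}[Positive Grid]\label{def:grid}
Let $r\geq2$. Let $I$ and $J$ be disjoint sets of $M$ rows and $M$ columns, and let $\Omega=[r]^{I\cup J}$ be the set of labelings. A positive $r$-grid of side $M$ in $\R^D$ consists of vectors $u_e^{ab}\in\R^D$, for cells $e\in I\times J$ and labels $a,b\in[r]$, and a map $v:\Omega\to\R^D$, such that
\begin{align}
&\sum_{a'}u_e^{a'b}=\sum_{b'}u_e^{ab'}=0&&\text{for all }e,a,b,\label{eq:zero}\\
&s_e(\omega):=\ip{u_e(\omega)}{v(\omega)}>0&&\text{for all }e\text{ and all }\omega\in\Omega.\label{eq:pos}
\end{align}
Here $u_e(\omega)=u_e^{\omega_i\omega_j}$ for $e=(i,j)$.
\end{definition}

\begin{theorem}\label{thm:grid}
For every $r\geq2$ there is $c_r>0$ such that every positive $r$-grid of side $M\geq2$ in $\R^D$ satisfies $D\geq c_rM^2/\log^2M$.
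\end{theorem}

The difficulty is that \eqref{eq:pos} concerns only one of the $r^2$ numbers $\ip{u_e^{ab}}{v(\omega)}$ in each cell. For $r\geq3$, the others can be arbitrarily large in comparison, and the proof must avoid estimating them.

We proceed in two steps. Let $\omega,\omega'$ be independent uniform labelings. For $k\in I\cup J$, let $\partial_kF$ be the change in $F(\omega)$ when $\omega_k$ is replaced by $\omega'_k$. For $k\neq l$, let $\partial_k\partial_lF$ be the corresponding mixed difference. Call a positive grid \emph{smooth} if $\E s_e=1$ for every cell and each of
\begin{equation}\label{eq:smooth}
\avg_{e}\E s_e^2,\qquad
\avg_{e=(i,j)}\ \sum_{k\notin\{i,j\}}\E(\partial_ks_e)^2,\qquad
\avg_{e=(i,j)}\ \sum_{\substack{k\in I\setminus\{i\}\\ l\in J\setminus\{j\}}}\E(\partial_k\partial_ls_e)^2
\end{equation}
is at most $8r^4$.

\begin{lemma}\label{lem:smoothing}
Suppose there is a positive $r$-grid of side $M$ in $\R^D$, and let $L=\lfloor M/(8r(1+\ln M))\rfloor\geq1$. Then there is a smooth positive $r$-grid of side $L$ in $\R^D$.
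\end{lemma}

\begin{lemma}\label{lem:rank}
For every $r\geq2$ there is $c'_r>0$ such that every smooth positive $r$-grid of side $L$ in $\R^D$ satisfies $D\geq c'_rL^2$.
\end{lemma}

These two lemmas give Theorem~\ref{thm:grid} for large $M$, and the bound $D\geq1$ covers the remaining values. They are proved in Appendices B and C. The lower bound in (iii) uses the next lemma, which is proved in Appendix D.

\begin{lemma}\label{lem:lin}
Let $p$ be prime and let $\psi:\F_p^\ell\to\R^d$. Suppose that for all $a\neq0$ and $s\in\F_p$, the images of the hyperplanes $a\cdot z=s$ and $a\cdot z=s+1$ have disjoint convex hulls. Then $d+1\geq\sqrt{p^{\ell-1}/2}$.
\end{lemma}

\section{Convex Liftings of Boolean Equations}\label{sec:bool}

For $A=\{0,1\}$ the classes can be named explicitly, and the exponential class splits in two.

\begin{theorem}\label{thm:bool}
Let $\Gamma$ be a nontrivial Boolean language, and take the first of the following cases that applies.
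\begin{itemize}
\item[(i)] If $\wedge$ or $\vee$ is a polymorphism (Horn or dual Horn formulas), then $d_\Gamma(m)=\Theta(m)$ and $d_\Gamma(m)\leq m$.
\item[(ii)] If ternary majority is a polymorphism (2-CNF formulas), then $d_\Gamma(m)$ is $\Omega(m^2/\log^2m)$ and $O(m^2)$.
\item[(iii)] If $x\oplus y\oplus z$ is a polymorphism (parity equations), then $d_\Gamma(m)=\Omega(2^{m/2})$ and $d_\Gamma(m)\leq7^{\lceil m/3\rceil}$.
\item[(iv)] Otherwise, $2^{m-1}-1\leq d_\Gamma(m)\leq2^m-1$.
\end{itemize}
If $\mathcal F_m(\Gamma)$ contains all subsets of $\{0,1\}^m$, then $d_\Gamma(m)=2^m-1$.
\end{theorem}

The languages in (iv) are precisely those that Schaefer \cite{schaefer} proved NP-complete. The lifting dimension therefore separates them from the tractable languages unconditionally. It also separates Horn, 2-CNF, and parity equations from one another. The proof is in Appendix E.

\section{Conclusions}\label{sec:con}

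We have classified finite-domain equations by the dimension needed to turn them, node by node, into a convex feasibility problem. Polynomial dimension is possible exactly for languages of bounded width. For these languages, first or second moments are always optimal up to a factor $O(\log^2m)$. For general Boolean equations, the dimension $2^m-1$ cannot be reduced at all.

Two quantitative gaps remain: the factor $\log^2m$ in the quadratic class, and the base of the exponential for parity equations and for larger domains. Our results concern dimension only. They do not bound the cost of a projection or the convergence time of Algorithm~\ref{alg}. They also do not limit distributed algorithms of other kinds, such as those that exchange formulas.

\section*{Appendices}

\subsection*{A. Proof of Theorem \ref{thm:main}}

\paragraph{Upper bounds.}
The bound in (iii) is the simplex lifting. For the maps in \eqref{eq:moments}, only the reverse implication in \eqref{eq:lift} needs proof.

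For (i), suppose the polytopes $\conv\phi_1(S_i)$ intersect. Then there are probability distributions $\mu_i$ on $S_i$ with the same one-coordinate marginals. These conditions form a rational linear program, so we may take all probabilities to be multiples of $1/k$ for some integer $k$. List $k$ tuples of $S_i$ with multiplicities $k\mu_i$, and apply a symmetric $k$-ary polymorphism coordinatewise. The result lies in $S_i$. It depends only on the marginals, so it is the same for all $i$.

For (ii), suppose the polytopes $\conv\phi_2(S_i)$ intersect. Then there are distributions $\mu_i$ on $S_i$ with the same marginals on every set of at most two coordinates. Let $R_i$ be the closure of the support of $\mu_i$ under the polymorphisms. By (F1), $R_i\in\mathcal F_m(\Gamma)$ and $R_i\subseteq S_i$. Taking this closure commutes with projecting onto coordinates. Hence the $R_i$ satisfy the hypothesis of (F2) and have a common point.

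\medskip
For the lower bounds, let $d=d_\Gamma(m)$ and take $\phi:A^m\to\R^d$ from Lemma~\ref{lem:normal}.

\paragraph{Lower bound in (i).}
Let $k$ be the sum of the arities of the relations in $\Gamma$. Let $S^+\subseteq A^k$ be the Cartesian product of these relations, and let $S^-\subseteq A^k$ be the set of constant tuples. Both sets are nonempty and belong to $\mathcal F_k(\Gamma)$. They are disjoint because $\Gamma$ is nontrivial.

Choose $h=\lfloor m/k\rfloor$ disjoint blocks of $k$ variables. For block $l$, Lemma~\ref{lem:sep} gives an affine function $g_l$ such that $g_l(\phi(x))$ is positive when that block of $x$ lies in $S^+$ and negative when it lies in $S^-$. The image of $(g_1,\dots,g_h):\R^d\to\R^h$ thus meets every open orthant. An affine hyperplane misses at least one open orthant, so the map is onto and $d\geq h$.

\paragraph{Lower bound in (ii).}
Suppose there is no symmetric polymorphism of arity $r$. Necessarily $r\geq2$. A block of $|A|^r$ variables can be read as the table of an operation $A^r\to A$. The statement that this operation is a polymorphism is a conjunction of relations from $\Gamma$. For a permutation $\pi$ of $[r]$, write $f^\pi(t_1,\dots,t_r)=f(t_{\pi(1)},\dots,t_{\pi(r)})$.

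Choose disjoint blocks $X_i$ $(i\in I)$ and $Y_j$ $(j\in J)$, where $|I|=|J|=M=\lfloor m/(2|A|^r)\rfloor$. For $e=(i,j)$, set
\[
S_{e,\pi}=\{x\in A^m:\ Y_j\text{ is a polymorphism and }X_i=Y_j^\pi\}\in\mathcal F_m(\Gamma).
\]
These sets are nonempty. For fixed $e$ they have no common point, since $Y_j$ would be symmetric at such a point. By Lemma~\ref{lem:sep}, there are affine functions $g_{e,\pi}$ with $\sum_\pi g_{e,\pi}=0$ and $g_{e,\pi}>0$ on $\phi(S_{e,\pi})$. Regard them as vectors in $\R^{d+1}$, and put
\[
u_e^{ab}=\sum_{\pi:\ \pi(b)=a}g_{e,\pi}.
\]
Summing over $a$, or over $b$, counts every permutation once. This gives \eqref{eq:zero}.

For $\omega\in[r]^{I\cup J}$, let $x(\omega)$ be an assignment in which $X_i$ is the operation $t\mapsto t_{\omega_i}$ and $Y_j$ is the operation $t\mapsto t_{\omega_j}$. These operations are polymorphisms, and $x(\omega)\in S_{e,\pi}$ whenever $\pi(\omega_j)=\omega_i$. Hence $v(\omega)=(\phi(x(\omega)),1)$ satisfies \eqref{eq:pos}. Theorem~\ref{thm:grid} gives $d+1\geq c_rM^2/\log^2M$.

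\paragraph{Lower bound in (iii).}
Take $p$ and $k$ from (F3), and let $\ell=\lfloor m/k\rfloor$. An equation $a\cdot z=s$ in $z\in\F_p^\ell$ can be written with auxiliary variables as a system of equations in at most three variables each. Translate this system and quantify the auxiliary variables existentially. We obtain sets $T_{a,s}\in\mathcal F_m(\Gamma)$, and a family of them intersects exactly when the corresponding linear system is solvable.

For each $z$, choose $x_z\in\bigcap_aT_{a,a\cdot z}$ and let $\psi(z)=\phi(x_z)$. Since $T_{a,s}\cap T_{a,s+1}=\emptyset$, the map $\psi$ satisfies the hypothesis of Lemma~\ref{lem:lin}. Therefore $d+1\geq\sqrt{p^{\ell-1}/2}$. \hfill$\square$

\subsection*{B. Proof of Lemma \ref{lem:smoothing}}

Conditions \eqref{eq:zero} and \eqref{eq:pos} are preserved if all vectors of one cell, or one vector $v(\omega)$, are multiplied by a positive number. Apply (T1) to the matrix $(s_e(\omega))$. We may then assume that $\E s_e=1$ for all $e$ and $\avg_es_e(\omega)=1$ for all $\omega$. In particular, $0<s_e\leq M^2$.

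Fix $e=(i,j)$ and $a,b\in[r]$. Let $F^{ab}$ be $s_e$ with $(\omega_i,\omega_j)=(a,b)$, viewed as a function of the other labels. Then $\|F^{ab}\|_1\leq r^2$. With $q=2+2\ln M$,
\[
\|F^{ab}\|_{q/(q-1)}^2\leq\|F^{ab}\|_1^{2(q-1)/q}\,\|F^{ab}\|_\infty^{2/q}\leq r^4M^{4/q}\leq8r^4 .
\]
For $T\subseteq(I\cup J)\setminus\{i,j\}$, put $w_e(T)=\avg_{a,b}\|F^{ab}_T\|_2^2$. By (T2),
\[
\sum_T(rq)^{-|T|}w_e(T)\leq8r^4 .
\]

Choose independent uniform $L$-subsets $I'\subseteq I$ and $J'\subseteq J$. Given $e\in I'\times J'$, the probability that $T\subseteq I'\cup J'$ is at most $(L/M)^{|T|}\leq(4rq)^{-|T|}$. Hence some choice of $I',J'$ satisfies
\begin{equation}\label{eq:weights}
\avg_{e\in I'\times J'}\ \sum_{T\subseteq I'\cup J'}4^{|T|}w_e(T)\leq8r^4 .
\end{equation}

Keep the cells of $I'\times J'$, and replace $v$ by its average over the labels outside $I'\cup J'$. For a kept cell $e$, the vector $u_e(\omega)$ does not depend on those labels. Thus $s_e$ is also replaced by its average. It remains positive with mean $1$, and exactly the components $F_T^{ab}$ with $T\subseteq I'\cup J'$ survive.

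The three quantities in \eqref{eq:smooth} are now obtained from the left side of \eqref{eq:weights} by replacing $4^{|T|}$ with $1$, with $2|T|$, and with $4|T\cap I'|\,|T\cap J'|$, respectively. Each of these factors is at most $4^{|T|}$. \hfill$\square$

\subsection*{C. Proof of Lemma \ref{lem:rank}}

The idea is as follows. If $D$ is small, the vector of a typical cell is a short combination of vectors from its row, its column, and a random subgrid. Together with \eqref{eq:zero}, this expresses a positive quantity through differences of $v$. Smoothness bounds all the resulting terms directly, except for one family of row terms and one of column terms. The vectors in each of these families lie in a space of small dimension, so they can be expanded a second time.

Let $\theta\in(0,1/4)$ be a small constant, to be chosen in terms of $r$. Since $D\geq1$, we may assume $L\geq1/\theta$. Suppose that $D\leq\theta^3L^2$, and put $t=\lfloor\theta L\rfloor$. We derive a contradiction. All implied constants depend only on $r$.

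Independently of $\omega$ and $\omega'$, choose uniform $t$-subsets $I_0\subseteq I$ and $J_0\subseteq J$. Then choose uniform $i\in I\setminus I_0$ and $j\in J\setminus J_0$. We use two observations throughout. First, prescribing the value of one uniform label multiplies the mean of a nonnegative quantity by at most $r$. Second, let $f$ be a uniform cell, and let $k$ and $l$ be a uniform row and column not containing $f$. Then \eqref{eq:smooth} gives
\begin{equation}\label{eq:inf}
\E(\partial_ks_f)^2=O(1/L),\quad\E(\partial_ls_f)^2=O(1/L),\quad\E(\partial_k\partial_ls_f)^2=O(1/L^2).
\end{equation}

\paragraph{Step 1. Expanding a cell.}
Take any cell $e=(k,l)$ with $k\notin I_0$ and $l\notin J_0$, and any $a,b\in[r]$. Let $G_e=(I_0\cup\{k\})\times(J_0\cup\{l\})$. Let $\tilde\omega$ be $\omega$ with the labels of $k$ and $l$ set to $a$ and $b$. Let $Q_e^{ab}$ be the projector of Lemma~\ref{lem:lev} for the family $(u_f(\tilde\omega))_{f\in G_e}$. It depends on $\omega$ only through the labels on $I_0\cup J_0$.

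Call $e$ \emph{good} if $Q_e^{ab}(e,e)\leq1/2$ for all $a,b$. For good $e$, let $\lambda_e^{ab}$ be the coefficient vector from Lemma~\ref{lem:lev}. For other $e$, let $\lambda_e^{ab}=0$. Split the sum $\sum_{f\neq e}\lambda_e^{ab}(f)u_f(\tilde\omega)$ into three parts:
\[
\rho_e^{ab}\ \text{ over }\{k\}\times J_0,\qquad
\kappa_e^{ab}\ \text{ over }I_0\times\{l\},\qquad
\eta_e^{ab}\ \text{ over }I_0\times J_0 .
\]
For good $e$ we have $u_e^{ab}=\rho_e^{ab}+\kappa_e^{ab}+\eta_e^{ab}$. Define
\[
\alpha_e^a=\sum_b(\rho_e^{ab}+\eta_e^{ab}),\qquad\beta_e^b=\sum_a(\kappa_e^{ab}+\eta_e^{ab}).
\]
Then $\alpha_e^a=-\sum_b\kappa_e^{ab}$. For good $e$ this follows from \eqref{eq:zero}, and otherwise both sides vanish. Consequently,
\begin{equation}\label{eq:W}
\alpha_{(k,l)}^a\in W_l:=\operatorname{span}\{u_{(h,l)}^{\omega_hb}:h\in I_0,\ b\in[r]\},\qquad\dim W_l\leq rt .
\end{equation}
The space $W_l$ does not depend on $k$.

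Now take $e=(i,j)$. Given $G_e$ and $\omega$, the cell $e$ is uniform in $G_e$ and the projector $Q_e^{\omega_i\omega_j}$ is fixed. Hence $\E\,Q_e^{\omega_i\omega_j}(e,e)\leq D/(t+1)^2\leq\theta$. It follows that, for all $a,b$,
\begin{equation}\label{eq:good}
\Prob\big((i,j)\text{ is not good}\big)=O(\theta),\qquad\E\|\lambda_{(i,j)}^{ab}\|^2=O(\theta).
\end{equation}

\paragraph{Step 2. An identity.}
In this step and the next, $e=(i,j)$ and we omit it from the notation. Write $v=v(\omega)$. Let $v^{a\circ}$, $v^{\circ b}$, and $v^{ab}$ be the values of $v$ after setting $\omega_i=a$, after setting $\omega_j=b$, and after setting both. By \eqref{eq:pos},
\begin{equation}\label{eq:X}
X:=\sum_{a,b}\ip{u^{ab}}{v^{ab}}\geq s_e(\omega).
\end{equation}
If $e$ is good, then
\begin{equation}\label{eq:id}
X=Z+\sum_a\ip{\alpha^a}{v^{a\circ}-v}+\sum_b\ip{\beta^b}{v^{\circ b}-v},
\end{equation}
where
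\[
Z=\sum_{a,b}\Big(\ip{\rho^{ab}}{v^{ab}-v^{a\circ}}+\ip{\kappa^{ab}}{v^{ab}-v^{\circ b}}+\ip{\eta^{ab}}{v^{ab}-v^{a\circ}-v^{\circ b}+v}\Big).
\]
Indeed, on the right side of \eqref{eq:id} the terms containing $v^{a\circ}$ or $v^{\circ b}$ cancel. What remains is $\sum_{a,b}\ip{u^{ab}}{v^{ab}-v}$, which equals $X$ by \eqref{eq:zero}.

\paragraph{Step 3. The term $Z$.}
For $f\in\{i\}\times J_0$, the vector $u_f$ does not depend on the label of $j$. Thus $\ip{\rho^{ab}}{v^{ab}-v^{a\circ}}$ is a combination of $t$ differences $\partial_js_f$, evaluated at $\omega_i=a$ and $\omega'_j=b$, with coefficients from $\lambda^{ab}$. By \eqref{eq:inf}, the sum of the squares of these differences has mean $O(t/L)$. The same holds for the term with $\kappa^{ab}$.

Similarly, the term with $\eta^{ab}$ is a combination of the $t^2$ differences $\partial_i\partial_js_f$ with $f\in I_0\times J_0$, evaluated at $\omega'_i=a$ and $\omega'_j=b$. The sum of their squares has mean $O(t^2/L^2)$. The Cauchy--Schwarz inequality and \eqref{eq:good} now give
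\begin{equation}\label{eq:Z}
\E|Z|=O(\sqrt\theta).
\end{equation}

\paragraph{Step 4. The effect of row $i$ on the other rows.}
For $k\in I\setminus I_0$, write $\alpha_k=\alpha_{(k,j)}^{\omega_k}$. We claim that
\begin{equation}\label{eq:bessel}
\E\sum_{k\in I\setminus(I_0\cup\{i\})}\ip{\alpha_k}{\partial_iv}^2=O(1).
\end{equation}
Let $k$ be uniform in $I\setminus(I_0\cup\{i\})$, and now put $e=(k,j)$ and $G=G_e$. It suffices to show that $\E\ip{\alpha_k}{\partial_iv}^2=O(1/L)$. No cell of $G$ lies in row $i$, so
\[
\ip{\alpha_k}{\partial_iv}=\sum_b\ \sum_{f\in(I_0\cup\{k\})\times J_0}\lambda_e^{\omega_kb}(f)\,\partial_is_f .
\]
For fixed $b$, the absolute value of the inner sum is at most $2|\sum_fQ_e^{\omega_kb}(e,f)\,\partial_is_f|$, with $f$ ranging over the same cells.

In this expression the projector uses the label $b$ for column $j$, while the differences use an independent uniform label. Rename the latter as $\omega'_j$, and regard $b$ as a prescribed value of $\omega_j$. The differences then become $\partial_is_f+\partial_i\partial_js_f$. It is therefore enough to prove
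\begin{equation}\label{eq:target}
\E\Big(\sum_{f\in G,\ f\notin\text{column }j}Q(e,f)\,(\partial_is_f+\partial_i\partial_js_f)\Big)^2=O(1/L),
\end{equation}
where $Q$ is the projector for the family $(u_f(\omega))_{f\in G}$.

Condition on $G,i,\omega,\omega'$. Then $Q$ is fixed and $e$ is uniform in $G$. Let $Q'$ be $Q$ with all entries indexed by two cells of the same column, including the diagonal entries, set to zero. Both $Q$ and its block diagonal part $Q-Q'$ lie between $0$ and $\mathbf I$ in the semidefinite order. Hence $Q'$ has operator norm at most $1$.

Let $h\in\R^G$ have entries $\partial_is_f$. For each column $l$ of $G$, let $h^l\in\R^G$ have entries $\partial_i\partial_ls_f$ outside column $l$ and zeros in column $l$. The sum in \eqref{eq:target} equals $(Q'h)_e+(Q'h^j)_e$. Its conditional second moment is at most
\[
\frac{2}{|G|}\Big(\|Q'h\|^2+\sum_l\|Q'h^l\|^2\Big)\leq\frac{2}{|G|}\Big(\|h\|^2+\sum_l\|h^l\|^2\Big).
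\]
The row $i$ is uniform, and $G$ is a uniform $(t+1)\times(t+1)$ subgrid avoiding it. By \eqref{eq:inf}, the last expression has mean $O(1/L)+O(t/L^2)=O(1/L)$. This proves \eqref{eq:target}, and hence \eqref{eq:bessel}.

\paragraph{Step 5. The second expansion.}
The $L-t$ vectors $\alpha_k$ with $k\in I\setminus I_0$ are determined by $\omega,I_0,J_0,j$. By \eqref{eq:W}, they span a space of dimension at most $rt$. Given these data, $i$ is uniform in $I\setminus I_0$. Apply Lemma~\ref{lem:lev} to this family, and let $\tau$ be the diagonal entry of the projector at $i$. Then
\[
\E\tau\leq\frac{rt}{L-t}=O(\theta).
\]
In particular, $\Prob(\tau>1/2)=O(\theta)$. When $\tau\leq1/2$, the lemma gives
\[
|\ip{\alpha_i}{\partial_iv}|\leq\sqrt{2\tau}\,\Big(\sum_{k\in I\setminus(I_0\cup\{i\})}\ip{\alpha_k}{\partial_iv}^2\Big)^{1/2}.
\]
By \eqref{eq:bessel} and the Cauchy--Schwarz inequality, the right side has mean $O(\sqrt\theta)$. Put $\delta=1/(4r+2)$. Markov's inequality yields $\Prob(|\ip{\alpha_i}{\partial_iv}|\geq\delta)=O(\sqrt\theta)$.

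The vector $\alpha_{(i,j)}^a$ does not depend on $\omega_i$. Therefore $\ip{\alpha_{(i,j)}^a}{v^{a\circ}-v}$ has the law of $-\ip{\alpha_i}{\partial_iv}$ conditioned on $\omega_i=a$. The hypotheses are symmetric in rows and columns, so the same reasoning applies to $\beta$. For all $a,b$, we obtain
\begin{equation}\label{eq:ab}
\Prob\big(|\ip{\alpha_{(i,j)}^a}{v^{a\circ}-v}|\geq\delta\big)+\Prob\big(|\ip{\beta_{(i,j)}^b}{v^{\circ b}-v}|\geq\delta\big)=O(\sqrt\theta).
\end{equation}

\paragraph{Step 6. The contradiction.}
The right side of \eqref{eq:id} has $2r+1$ terms. If it is at least $1/2$, then one term is at least $\delta$. By \eqref{eq:good}, \eqref{eq:Z}, and \eqref{eq:ab},
\[
\Prob(X\geq1/2)=O(\sqrt\theta).
\]
On the other hand, $(i,j)$ is a uniform cell, so $s_{(i,j)}(\omega)$ has mean $1$ and second moment at most $8r^4$. The Paley--Zygmund inequality and \eqref{eq:X} give $\Prob(X\geq1/2)\geq1/(32r^4)$. For sufficiently small $\theta=\theta(r)$, these bounds contradict each other. Hence $D>\theta^3L^2$. \hfill$\square$

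\subsection*{D. Proof of Lemma \ref{lem:lin}}

Let $N=p^\ell$, $D=d+1$, and $v_z=(\psi(z),1)$. We may assume $D\leq N$. For $a\in\F_p^\ell$ and $s\in\F_p$, put
\[
\xi(z)=\1[a\cdot z=s]-\1[a\cdot z=s+1].
\]
There is a nonzero vector $u=u_{a,s}$ with $\xi(z)\ip{u}{v_z}>0$ whenever $\xi(z)\neq0$. For $a\neq0$ this follows from the hypothesis, and for $a=0$ it holds because $\xi$ is constant.

These finitely many strict inequalities survive a small perturbation that puts the $v_z$ in general position. Apply (T3), transform the vectors $u$ by $B^{-\top}$, and normalize. We may thus assume that all $u$ and $v_z$ are unit vectors and that $\avg_zv_zv_z^\top=\mathbf I/D$. With $\gamma=2/p$,
\begin{align*}
\big\|\avg_z\xi(z)v_z\big\|&\geq\avg_z|\xi(z)|\,|\ip{u}{v_z}|\geq\avg_z|\xi(z)|\ip{u}{v_z}^2\\
&\geq\frac\gamma D-\big\|\avg_z(|\xi(z)|-\gamma)v_zv_z^\top\big\|_F .
\end{align*}

Now let $(a,s)$ be uniform. The values $a\cdot z-s$ are uniform and pairwise independent. Both $\xi(z)$ and $|\xi(z)|-\gamma$ have mean zero and variance at most $\gamma$. Hence each of the two norms above has second moment at most $\gamma/N$. Taking expectations gives $\gamma/D\leq2\sqrt{\gamma/N}$, that is, $D\geq\sqrt{N/(2p)}$. \hfill$\square$

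\subsection*{E. Proof of Theorem \ref{thm:bool}}

\paragraph{Cases (i) and (ii).}
Iterating $\wedge$ or $\vee$ gives symmetric polymorphisms of all arities, so (i) follows from Theorem~\ref{thm:main}(i).

A majority polymorphism implies bounded width \cite{fv}. Suppose that in case (ii) there were a symmetric binary polymorphism $f$. Since $\Gamma$ is nontrivial, $f(x,x)$ is either $x$ or $\neg x$. In the first case $f$ is $\wedge$ or $\vee$. In the second case $\neg f$ is a polymorphism, and it is $\wedge$ or $\vee$. Both are excluded, so Theorem~\ref{thm:main}(ii) applies.

\paragraph{Lower bounds in (iii) and (iv).}
In these cases the polymorphisms include no constant and none of $\wedge$, $\vee$, and majority. By Post's classification \cite{post}, every polymorphism is then the sum modulo $2$ of an odd number of its arguments and a constant. In case (iv) that number is one.

Let $m\geq2$. For nonempty $T\subseteq\F_2^{m-1}$, put
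\[
\widehat T=\{x\in\{0,1\}^m:(x_1\oplus x_m,\dots,x_{m-1}\oplus x_m)\in T\}.
\]
This set is closed under negating all coordinates. By (F1), it belongs to $\mathcal F_m(\Gamma)$ for every affine subspace $T$ in case (iii), and for every nonempty $T$ in case (iv).

In case (iii), take $\phi$ from Lemma~\ref{lem:normal} and apply Lemma~\ref{lem:lin} to $\psi(z)=\phi(z,0)$. This gives $d_\Gamma(m)+1\geq2^{(m-3)/2}$.

In case (iv), let $T$ range over the complements of single points. We obtain $2^{m-1}$ sets with no common point, every proper subfamily of which intersects. Helly's theorem gives $d_\Gamma(m)+1\geq2^{m-1}$. If all subsets of $\{0,1\}^m$ are available, the same argument with complements of points in $\{0,1\}^m$ gives $d_\Gamma(m)+1\geq2^m$. The simplex lifting gives the upper bound $2^m-1$.

\paragraph{Upper bound in (iii).}
We take tensor powers of a small construction, as is commonly done for the sign-rank of Hadamard matrices. For $y\in\F_2^3$, let $\sigma(y)=1$ if $y$ has at least two ones, and $\sigma(y)=-1$ otherwise. Let $V$ be the $7$-dimensional space of real functions $g$ on $\F_2^3$ with $\sum_y\sigma(y)g(y)=0$. Write $\chi_a(y)=(-1)^{a\cdot y}$.

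For every $a\in\F_2^3$ there is a positive function $w_a$ with $w_a\in V$ and $w_a\chi_a\in V$. For $a=0$, take $w_a=1$. For $a\neq0$, note that each level set of $\sigma$ has four points and is not an affine plane. Hence $\sigma$ takes both signs on each of the planes $\chi_a=1$ and $\chi_a=-1$. We can therefore choose $w_a>0$ so that $\sigma w_a$ sums to zero on each plane.

Let $k=\lceil m/3\rceil$, and pad vectors with zeros to length $3k$. Let $\phi(x)\in\R^{7^k}$ list the values at $x$ of a basis of $V^{\otimes k}$. Consider a parity equation $a\cdot x=s$, where $a=(a^1,\dots,a^k)$ and $x=(x^1,\dots,x^k)$ are split into triples. The function
\[
\big(1-(-1)^{s+a\cdot x}\big)\prod_{l=1}^kw_{a^l}(x^l)
\]
lies in $V^{\otimes k}$, so it equals $\Lambda_{a,s}(\phi(x))$ for a linear function $\Lambda_{a,s}$. It is nonnegative and vanishes exactly on the solutions of the equation.

Every nonempty member of $\mathcal F_m(\Gamma)$ is preserved by $x\oplus y\oplus z$, and so is an affine subspace. Suppose $c\in\bigcap_i\conv\phi(S_i)$. Then $\Lambda_{a,s}(c)=0$ for every parity equation that holds on some $S_i$. Write $c$ as a convex combination of points $\phi(x)$. Any $x$ with a positive coefficient satisfies all these equations, and therefore lies in $\bigcap_iS_i$. Thus $\phi$ defines a convex lifting of dimension $7^k$. \hfill$\square$

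\end{document}
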